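# Nearly Tight Bounds for Online Generalized Connectivity in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

We study the generalized connectivity problem, also known as set connectivity or group Steiner forest. An undirected graph with edge costs is known in advance. Pairs of vertex sets $(S,T)$ arrive online, and edges must be bought so that some vertex of $S$ is joined to some vertex of $T$. When $T$ is always the same single vertex, this is the group Steiner problem. We ask whether letting both sides vary makes the problem harder. We show that, up to lower order factors, it costs one more logarithm.

For $n$ vertices and $k$ demands we obtain a randomized algorithm with competitive ratio $O(\log(nk)\log^3k\,(\log\log k)^4)$ against an oblivious adversary. It comes from the minimax theorem, and we do not claim that it is efficient. We then prove a lower bound of $\log n\,(\log k)^{3-o(1)}$ for all randomized algorithms, already on trees, whenever $2^{(\log n)^{\Omega(1)}}\le k\le n$. Thus, for $k=n$, the optimal competitive ratio is $(\log n)^{4\pm o(1)}$.

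The same construction shows that, for every fixed $\varepsilon>0$, the offline problem on trees has no polynomial time $(\log n)^{3-\varepsilon}$-approximation, unless NP has randomized quasi-polynomial time algorithms.

Categories and Subject Descriptors: F.1.2 [**Modes of Computation**]: Online computation; G.2.2 [**Graph Theory**]: Network problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Competitive analysis, group Steiner forest, online rounding, matching vectors, hardness of approximation

## 1. INTRODUCTION

We study online network design with demands between sets of vertices. The input is an undirected graph $G=(V,E)$ with edge costs, followed by a sequence of demands $D=(S,T)$. Each demand asks for a path from some vertex of $S$ to some vertex of $T$, and it must be served on arrival. Edges that have been bought are never returned. This problem was introduced in [Alon et al. 2006] under the name *generalized connectivity*.

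That paper solves the fractional problem in full generality. Its integral connectivity algorithms, for facility location, multicast and the group Steiner problem, all concern *rooted* demands, in which one side is a fixed vertex. Later algorithms for arbitrary demands, both offline and online, lose additional logarithmic factors. Yet the lower bounds we know of in undirected graphs all come from the rooted case. It is therefore natural to ask whether the second side of a demand really costs anything, and if so, how much.

### 1.1 Previous work

For the online group Steiner problem, [Alon et al. 2006] state competitive ratios of $O(\log^2n\log k)$ on trees and $O(\log^3n\log k)$ on general graphs. The first polylogarithmic offline approximation for generalized connectivity, $O(\log^2n\log^2k)$, was given in [Chekuri et al. 2011]. One of its $\log n$ factors pays for an embedding into trees. The online problem was solved in [Naor et al. 2011], in polynomial time, with ratio $O(\log^5n\log k)$ on general graphs and $O(d\log^3n\log k)$ on trees of depth $d$.

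On the negative side, the group Steiner problem on trees is hard to approximate within $\log^{2-\varepsilon}n$ [Halperin and Krauthgamer 2003]. For online set cover, [Korman 2004] proved a lower bound of two logarithmic factors against polynomial time algorithms, under a complexity assumption. Unconditional bounds against randomized algorithms were recently obtained in [Doron-Arad and Naor 2026] and [Levin 2026]. The latter gives $\Omega(\log^2n/\log\log n)$ for our problem. Unconditional bounds for directed graphs appear in [Hoppenworth et al. 2026].

### 1.2 Results

The second side of a demand costs one logarithm, for the following reason. Suppose that a demand can be served in any of $2^j$ places, and that in each place $S$ and $T$ contain a $2^{-j}$ fraction of the available vertices. A solution that reaches far fewer than $2^j$ vertices in a place rarely meets both sets there. A solution that reaches far more wastes money. Different values of $j$ therefore need separate purchases, and there are about $\log k$ such values.

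Our results are as follows. The online bounds are for an oblivious adversary and the integral optimum.

—A randomized $O(\log(nk)\log^3k\,(\log\log k)^4)$-competitive algorithm for undirected graphs with edge costs, with no bound on its running time (Theorem 7).

—An unconditional lower bound of $\log n\,(\log k)^{3-o(1)}$ for randomized algorithms on trees, for $2^{(\log n)^\theta}\le k\le n$ and any fixed $\theta>0$ (Theorem 13).

—Hardness of $(\log n)^{3-\varepsilon}$ for the offline problem on trees with $k\le n$, assuming that NP has no randomized quasi-polynomial time algorithms (Theorem 15). This nearly matches the algorithm of [Chekuri et al. 2011] on trees.

Our algorithm follows the conditional distribution of the optimum, an approach developed for fractional problems in [Kesselheim et al. 2026]. We describe the optimum by recursively halving a walk, as in [Chekuri and Pál 2005], with rounded endpoints in the spirit of [Arora 1998]. The analysis uses a telescoping sum of ball sizes, as in [Fakcharoenphol et al. 2004], and the tree rounding of [Garg et al. 2000]. Trying all scales $2^j$ goes back to [Chekuri et al. 2011]. The main additional ingredient is a rule for deciding when to resample part of the solution.

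Our lower bounds combine the scale argument above with the critical branching trees of [Halperin and Krauthgamer 2003; Halperin et al. 2007]. As in [Doron-Arad and Naor 2026], the online adversary gradually reveals a hidden optimum. We encode it by the private information retrieval scheme of [Dvir and Gopi 2016]. The last logarithm comes from the halving adversary of [Alon et al. 2006].

### 1.3 Organization

Section 2 contains definitions and standard tools. The algorithm is presented in Section 3. Sections 4.1 and 4.2 construct and analyze the hard instances. We apply them to online algorithms in Section 4.3 and to offline algorithms in Section 4.4. Section 5 lists some open questions.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with positive edge costs $c$. A *demand* is a pair $(S,T)$ of disjoint vertex sets. A subgraph *satisfies* the demand if one of its components meets both $S$ and $T$, and otherwise it *fails* the demand. For a sequence of demands, OPT is the least cost of a subgraph satisfying all of them.

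An online algorithm knows $G$ and $c$. It maintains a growing subgraph that satisfies all demands seen so far. It is $\alpha$-*competitive* if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on every fixed feasible sequence.

For a fixed graph and a bounded number of demands, there are finitely many sequences and finitely many deterministic algorithms. We may therefore use the minimax theorem. Given a family of sequences, some randomized algorithm has expected cost at most $b$ on each of them if and only if, for every distribution on the family, some algorithm has expected cost at most $b$.

We write $\log$ for $\log_2$ and $\mathrm{KL}(Q\|P)$ for relative entropy in natural units. Besides the chain rule, we use the following consequence of the data processing inequality:
$$Q(A)\ge \tfrac12\quad\Longrightarrow\quad P(A)\ge \tfrac14\, e^{-2\,\mathrm{KL}(Q\|P)}. \tag{1}$$

## 3. AN ONLINE ALGORITHM FOR GENERAL GRAPHS

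Fix an integer $h\ge4$ and let $k=2^{h-1}$. We first assume that there are at most $k$ demands and that $\mathrm{OPT}\le1/8$, and we achieve expected cost $O((\log n+h)h^3\log^4h)$. These assumptions are removed in the proof of Theorem 7. By repeating the last demand, we may assume that there are exactly $k$ demands. By the minimax theorem, we may assume that the sequence is drawn from a known distribution.

Let $\rho_i=2^{-i}/h$. Delete all edges of cost more than 1, and subdivide the others into pieces of cost at most $\rho_h$. An original edge is bought once all of its pieces are bought, which preserves connectivity between original vertices. The new graph has $\nu$ vertices, where $\ln\nu=O(\log n+h)$. Let $d$ be its shortest path metric, and let $B(p,r)$ be the set of vertices within distance $r$ of $p$.

### 3.1 Describing the Optimal Solution

For each $i$, scan the vertices $p$ in order of decreasing $|B(p,\rho_i)|$. Keep a vertex if its ball is disjoint from the balls of those already kept. Every vertex $p$ then has a kept vertex $z_i(p)$ with
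$$d(p,z_i(p))\le2\rho_i,\qquad |B(z_i(p),\rho_i)|\ge|B(p,\rho_i)|. \tag{2}$$

Fix an optimal solution for each demand sequence. It is a forest with at most $k$ nontrivial components. For such a component $C$, let $i_C$ be the largest $i\le h$ with $2^{-i}\ge2c(C)$. Then $i_C\ge2$, and
$$\sum_C2^{-i_C}\le4\,\mathrm{OPT}+k2^{-h}\le1.$$
We can therefore give the components dyadic intervals $J_C\subseteq[0,1]$ of lengths $2^{-i_C}$, with disjoint interiors.

During the time interval $J_C$, traverse a closed walk around $C$ once, at constant speed, from a uniformly random starting point. The walk has length $2c(C)$, so the speed is at most 1. Let $\gamma_C(\tau)$ be the last vertex at or before the position at time $\tau$. Then
$$d(\gamma_C(\tau),\gamma_C(\tau'))\le|\tau-\tau'|+\rho_h. \tag{3}$$
Given the demand sequence, the distribution of $\gamma_C(\tau)$ does not depend on $\tau$.

Let $J\subseteq J_C$ be a dyadic interval of length $2^{-i}$, where $i\le h$. Its *record* consists of $J$ and the three *points* $z_i(\gamma_C(\tau))$, for $\tau$ the left end, the middle and the right end of $J$. Its *node* is the sequence of records of the dyadic intervals from $J_C$ down to $J$. This node $v$ has *level* $i$ and *size* $|v|=2^{-i}$, and its points are those of its last record.

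The *plan* $O$ is the random set of all these nodes. The nodes that belong to $O$ with positive probability form a finite forest, ordered by extension. We call its roots *tops*. Its leaves have level $h$. Every other node has left children and right children. If such a node is in $O$, then so is exactly one child of each kind.

A *completion* of $v$ is a subtree with root $v$ that contains exactly one left and one right child of each of its non-leaf nodes. It need not be part of any plan.

**Lemma 1.** *The points of all nodes in a completion of $v$ can be connected to each other, and to a point of the parent of $v$ if there is one, at cost at most $18|v|$. Moreover, every vertex of a component $C$ is within distance $2^{1-h}$ of a point of one of the leaves that $C$ contributes to $O$.*

*Proof.* Let $v$ have level $i$. By (2) and (3), consecutive points of a leaf are at distance at most $2^{-h-1}+5\rho_h\le2^{1-h}$. Joining them in all $2^{h-i}$ leaves costs at most $4|v|$.

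For each non-leaf node of the completion, of level $l$ say, join the two outer points of each of its children to the corresponding points of the node. These four paths have length at most $2\rho_l+2\rho_{l+1}=3\rho_l$ each. Their total cost over the completion is at most $\sum_{l=i}^{h-1}2^{l-i}\cdot12\rho_l\le12|v|$. By induction from the leaves, all points are now connected. One more path, of length at most $3\rho_{i-1}\le2|v|$, reaches the parent of $v$.

Finally, each vertex of $C$ is visited during the interval of some leaf. It is within distance $2^{-h}+3\rho_h\le 2^{1-h}$ of the first point of that leaf. □

Let $P_t(v)$ be the probability that $v\in O$, given the first $t$ demands. We add a virtual parent above all tops, for which $P_t\equiv1$. Let $v^-$ denote the parent of $v$, and define
$$\mathcal H=\sum_v|v|\,P_0(v)\ln\frac{P_0(v^-)}{P_0(v)}.$$

**Lemma 2.** $\mathcal H=O((\log n+h)\log h)$.

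*Proof.* There are at most $\nu^3$ tops with a given interval $J$, and at most one of them is in $O$. Let $\pi_J$ be their total probability. They contribute at most $|J|\pi_J\ln(\nu^3/\pi_J)\le|J|(3\pi_J\ln\nu+1)$. Since $\sum_J|J|\pi_J\le1$ and $\sum_J|J|\le h$, all tops together contribute at most $3\ln\nu+h$.

Now fix a node $u$ of level $i-1$, with first point $y$. Suppose that a child of $u$ is in $O$, and let $p=\gamma_C(\tau)$ be one of the three vertices defining its points. Then $d(p,y)\le2^{1-i}+\rho_h+2\rho_{i-1}\le\frac{13}4 2^{-i}$. Hence
$$B(z_i(p),\rho_i)\subseteq B(y,4\cdot2^{-i})\subseteq B(p,8\cdot2^{-i}).$$

Give each kept vertex $z$ with $B(z,\rho_i)\subseteq B(y,4\cdot2^{-i})$ the weight $|B(z,\rho_i)|/|B(y,4\cdot2^{-i})|$. These balls are disjoint, so the weights sum to at most 1. For a child $v$ of $u$, let $\omega(v)$ be the product of the weights of its three points.

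Over the left children of $u$, the numbers $\omega(v)$ sum to at most 1, while the numbers $P_0(v)/P_0(u)$ sum to exactly 1. The same holds for the right children. By Gibbs' inequality, replacing $P_0(u)/P_0(v)$ by $1/\omega(v)$ can only increase their contribution to $\mathcal H$. By (2), whenever $v\in O$,
$$\ln\frac1{\omega(v)}\le\sum_p\ln\frac{|B(p,8\cdot2^{-i})|}{|B(p,\rho_i)|},$$
where $p$ ranges over the three defining vertices.

Condition on the demand sequence. All defining vertices of a component $C$ are distributed as one random vertex $X_C$. The nodes of $C$ at any one level have total size $|J_C|$. Thus the nodes other than tops contribute at most
$$3\,\mathbf E\left[\sum_C|J_C|\sum_{i=1}^h\ln\frac{|B(X_C,8\cdot2^{-i})|}{|B(X_C,\rho_i)|}\right].$$
For $l=\lceil\log(8h)\rceil$ we have $\rho_i\ge8\cdot2^{-(i+l)}$. The inner sum therefore telescopes to at most $l\ln\nu$. □

### 3.2 Following the Conditional Probabilities

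The algorithm uses stored values of $P_t$ and updates them rarely. Let the tops have depth 1, so that all depths are at most $h$. Let $\hat v$ be the ancestor of $v$ whose depth is obtained by clearing the lowest 1 in the binary expansion of the depth of $v$. Define
$$g_t(v)=P_t(v)/P_t(\hat v),\qquad\beta=\lfloor\log h\rfloor+1.$$
Then $P_t(v)$ is a product of at most $\beta$ factors $g_t(u)$, where each $u$ is $v$ or an ancestor of $v$.

A node $v$ *fires* at time $t\ge1$ if $P_t(v)>0$ and $|\ln g_t(v)-\ln g_s(v)|>1/\beta$. Here $s$ is its previous firing time, or 0 if there is none. At time 0 all tops are *refreshed*. At time $t\ge1$, every firing node with no firing proper ancestor is refreshed.

The stored value of $v$ is $x(v)=P_s(v)$, where $s$ is the last time at which $v$ or an ancestor of $v$ was refreshed. All these quantities are determined by the demands seen so far.

**Lemma 3.** *The following hold.*

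*(1) After step $t$, every node with $P_t(v)>0$ satisfies $P_t(v)/8\le x(v)\le8P_t(v)$.*

*(2) $\mathbf E\big[\sum_t\sum_{v\text{ refreshed at }t}|v|P_t(v)\big]\le1+3\beta^3\mathcal H$.*

*Proof.* Let $x(v)=P_s(v)$ as above, and let $u$ be $v$ or an ancestor of $v$. Since $u$ does not fire during $(s,t]$, both $\ln g_s(u)$ and $\ln g_t(u)$ are within $1/\beta$ of the same reference value. Multiplying at most $\beta$ factors gives $e^{-2}\le P_t(v)/P_s(v)\le e^2$. This proves the first part.

For the second part, time 0 contributes at most 1. Let $N_v$ be the number of firings of $v$. Whether $v$ fires at time $t$ depends only on the first $t$ demands, so
$$\mathbf E\Big[\sum_{t:\ v\text{ fires}}P_t(v)\Big]=P_0(v)\,\mathbf E[N_v\mid v\in O].$$

Conditioning on $v\in O$ multiplies the probability of the next demand by $P_{t+1}(v)/P_t(v)$. Since $P_t(\hat v)$ is a martingale, $1/g_t(v)$ is a supermartingale under this conditioning.

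Let $s\le s'$ be consecutive members of the list consisting of 0, the firing times of $v$, and $k$. Put $W=g_s(v)/g_{s'}(v)$. Optional stopping gives $\mathbf E[W]\le1$, and hence $\mathbf E[-\ln W]\ge\mathbf E[W-1-\ln W]$. The quantity $W-1-\ln W$ is nonnegative, and it is at least $1/(3\beta^2)$ when $|\ln W|>1/\beta$. Summing over the list and using $g_k(v)\le1$, we get
$$\mathbf E[N_v\mid v\in O]\le3\beta^2\ln\frac1{g_0(v)}.$$

It remains to show that $\sum_v|v|P_0(v)\ln(1/g_0(v))\le\beta\mathcal H$. Expand $\ln(1/g_0(v))$ as the sum of $\ln(P_0(u^-)/P_0(u))$ over the nodes $u\ne\hat v$ on the path from $\hat v$ to $v$. A fixed $u$ appears for at most $\beta$ depths of $v$, one for each position of the lowest 1. At each depth, the descendants of $u$ satisfy $\sum_v|v|P_0(v)\le|u|P_0(u)$. The bound follows. □

### 3.3 The Rounding

The algorithm keeps a forest of *copies* of nodes. To create a copy of $v$ at time $t$, it draws a completion of $v$ from the top down. Each drawn node $u$ independently chooses a left child and a right child, taking $w$ with probability $P_t(w)/P_t(u)$. Every drawn node becomes a new copy, and the paths of Lemma 1 are bought. Discarding a copy does not remove any edges.

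A refresh of $v$ at time $t$ is carried out as follows, with all random choices independent.

> (1) Discard all copies of $v$, and all copies below them.
>
> (2) If $v$ is a top: for each $j=0,\dots,h+3$, create a Poisson number of *$j$-bundles*, with mean $32h\,2^{-j}P_t(v)$. A $j$-bundle consists of $16h\,2^j$ new copies of $v$.
>
> (3) Otherwise: attach to each copy of $v^-$ a Poisson number of new copies of $v$, with mean $P_t(v)/x(v^-)$.

When a demand arrives, the algorithm performs the refreshes of that step. It then buys a cheapest set of additional edges that satisfies the demand. We call this last purchase the *repair*. Note that the points of all copies in or below one bundle are always connected by bought edges.

**Lemma 4.** *The expected cost of all refreshes is $O((\log n+h)h^3\log^4h)$.*

*Proof.* Fix the demand sequence, and let $A=512h^2(h+4)$. By induction on the refreshes, the expected number of copies of each node $w$ is $Ax(w)$. By Lemma 1, refreshing $v$ at time $t$ costs at most $18A|v|P_t(v)$ in expectation. Now apply Lemmas 2 and 3. □

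We turn to the repairs. Let $(S,T)$ be the $t$-th demand. Say that a leaf is *near* $S$ if one of its points is within distance $2^{1-h}$ of $S$, and define nearness to $T$ similarly. By Lemma 1, the plan contains a leaf near $S$ and a leaf near $T$ below the same top. Choose such a pair by a fixed rule.

Given the first $t$ demands, let $y(v)$ be the probability that the chosen top is $v$. Thus $\sum_vy(v)=1$. In the next two lemmas these demands are fixed, and the probability is over the choices of the algorithm.

**Lemma 5.** *Let $y(v)>0$. After step $t$, the tree of a copy of $v$ contains a leaf near $S$ with probability at least $y(v)/(8h\,x(v))$. The same holds for $T$.*

*Proof.* Let $f(u)$ be the conditional probability that the chosen leaf near $S$ is in the subtree of $u$. Then $f(v)=y(v)$ and $f(u)\le P_t(u)\le8x(u)$. For a non-leaf node $u$, the value $f(u)$ is the sum of $f$ over its children. We ignore nodes with $x(u)=0$.

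Consider a copy of $u$, and let $n_w$ be the number of copies of the child $w$ attached to it. All current copies of $u$ were created at the same time. If $w$ has been refreshed since then, $n_w$ is an independent Poisson variable. The other $n_w$ are indicators, mutually exclusive on the same side and independent across the two sides. In all cases,
$$\mathbf E n_w=\frac{x(w)}{x(u)},\qquad \mathbf E[n_w(n_w-1)]\le(\mathbf En_w)^2,\qquad \mathbf E[n_wn_{w'}]\le\mathbf En_w\,\mathbf En_{w'}\quad(w\ne w').$$
Given these numbers, the trees of the attached copies are independent. The distribution of each depends only on its node.

Let $Y_u$ be the sum of $f(\ell)/x(\ell)$ over the copies of leaves $\ell$ in the tree of a copy of $u$. By induction from the leaves, $\mathbf EY_u=f(u)/x(u)$. The inequalities above give
$$x(u)\,\mathbf EY_u^2\le\frac{f(u)^2}{x(u)}+\sum_{w:\,w^-=u}x(w)\,\mathbf EY_w^2 .$$
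Summing over the subtree of $v$, which has at most $h$ levels, yields $x(v)\mathbf EY_v^2\le8\sum_uf(u)\le8h\,y(v)$. Therefore
$$\Pr[Y_v>0]\ge\frac{(\mathbf EY_v)^2}{\mathbf EY_v^2}\ge\frac{y(v)}{8h\,x(v)}.$$
Every leaf with $f(\ell)>0$ is near $S$, so the lemma follows. □

**Lemma 6.** *With probability at least $1-e^{-h}$, some bundle contains both a leaf near $S$ and a leaf near $T$.*

*Proof.* Call a top $v$ *useful* if $y(v)>2^{-h}P_t(v)$. A plan has at most $k$ tops, so the other tops have total $y$-value at most $2^{-h}k=1/2$.

For a useful top, Lemma 3 gives $1/8\le x(v)/y(v)\le2^{h+3}$. Let $j\ge0$ be the least integer with $2^j\ge x(v)/y(v)$. Then $j\le h+3$ and $2^{-j}x(v)\ge y(v)/8$.

The copies in a bundle are independent. By Lemma 5, a $j$-bundle of $v$ contains leaves of both kinds with probability at least $1-2e^{-2}>1/2$. The number of such successful bundles, over all useful tops, is Poisson with mean at least
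$$\sum_{v\text{ useful}}32h\cdot\frac{y(v)}8\cdot\frac12\ge h. \qquad\square$$

**Theorem 7.** *For every undirected $n$-vertex graph with edge costs, there is a randomized online algorithm for generalized connectivity whose expected cost on any fixed feasible sequence of at most $k$ demands, $k\ge4$, is*
$$O\big(\log(nk)\log^3k\,(\log\log k)^4\big)\cdot\mathrm{OPT}.$$

*Proof.* Under the assumptions of this section, a repair costs at most $2^{2-h}$ when the event of Lemma 6 holds, and at most $1/8$ otherwise. All $2^{h-1}$ repairs therefore cost $O(1)$ in expectation. Together with Lemma 4 and the minimax theorem, this gives the announced bound on every sequence satisfying the assumptions.

In general, keep a guess $\alpha$ for OPT, initially the cost of the first demand, and a guess $h$, initially 4. Run the algorithm with costs divided by $8\alpha$. When a new demand violates a guess, double that guess until it is valid and restart from this demand. Each pair of guesses is used at most once, and the cost bound grows geometrically in both. The final guesses satisfy $\alpha\le2\,\mathrm{OPT}$ and $h=O(\log k)$. □

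We remark that the scales $j$ are needed only because both sides vary. If always $T=\{r\}$, the optimum has a single component, and each copy of a top $v$ can be joined to $r$ at cost $O(|v|)$. A 0-bundle of $v$ reaches $S$ with probability at least $1-e^{-2y(v)/x(v)}\ge y(v)/(9x(v))$. So 0-bundles suffice, and the ratio drops by a factor of $\log k$. Theorem 13 below thus separates general demands from rooted ones.

We also remark on why we resample instead of using the incremental rounding of [Alon et al. 2006]. Lemma 5 needs a bound on pairwise correlations, and the product formula in the proof of their Lemma 12 does not hold for all increasing weights. Give a root edge and two of its children weight $1/2$, and then raise the root edge and a third child to 1. The first two children are both chosen with probability $1/2$, rather than $1/4$.

## 4. LOWER BOUNDS

Both lower bounds use one construction, which we describe in terms of label cover tests.

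A *frame* consists of an alphabet $\Sigma$ and $N$ *positions*, half of them left and half right. A *check* is a tuple $(a,a',\varphi,\varphi')$, where $a$ is a left position, $a'$ is a right position, and $\varphi,\varphi'$ map $\Sigma$ to a finite set $F$. A *test* is a distribution on checks in which each of $a$ and $a'$ is uniform on its side. A labeling $f$ of the positions *passes* a check if $\varphi(f(a))=\varphi'(f(a'))$. It passes a test if it passes every check in its support.

Suppose that each position $a$ has a list $\Lambda(a)\subseteq\Sigma$. A check is *matched* by these lists if $\varphi(\Lambda(a))$ meets $\varphi'(\Lambda(a'))$. A test, possibly itself random, is $\delta$-*sound* if for all fixed lists
$$\Pr[\text{the check is matched}]\le\delta\Big(1+\frac1N\sum_a|\Lambda(a)|\Big).$$
The probability here is over both the test and its check.

### 4.1 The Tree and the Demands

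Let $h$ be a sufficiently large integer, and put
$$U=2^h,\qquad Z=h^4,\qquad\delta_2=\frac1{30Z},\qquad\delta_1=\frac{\delta_2}{U}.$$
We use two frames, with parameters $(N_1,\Sigma_1)$ and $(N_2,\Sigma_2)$.

The graph consists of $M$ *clusters*, each made of $U$ *units* numbered $1,\dots,U$. A unit has a left hub and a right hub, joined by a *central edge* of cost $1/U$. The left hub has a child $(a,y)$ for each left position $a$ of the first frame and each $y\in\Sigma_1$. The right hub has a child for each right position and each label.

Each of these children is the root of a *bush*. This is a tree of depth $h$ in which every internal vertex has a child $(a,y)$ for each position $a$ of the second frame and each $y\in\Sigma_2$. The edge entering a vertex $v$ of depth $i$ in a bush, $0\le i\le h$, costs
$$c(v)=\frac2{UN_1N_2^{\,i}}.$$

This defines a forest. To obtain a tree, join the units by edges that each cost more than both $Z$ and the whole forest. An algorithm could buy the whole forest instead of such an edge, so we ignore these edges.

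Call a subgraph *normal* if each of its components contains a central edge. Every demand below can be satisfied only through a central edge. Hence only the largest normal part of a solution matters, and this part grows when the solution grows.

Fix a set $I$ of clusters and a test on each frame. For $1\le j\le h$, a *random demand of scale $j$* is generated by marking vertices as follows.

> (1) Choose a uniformly random set $X\subseteq\{1,\dots,U\}$ of size $2^j$, a check $(a,a',\varphi,\varphi')$ of the first test, and a uniformly random function $\chi:F\to X$. In each unit numbered $u\in X$ of each cluster in $I$, mark the roots $(a,y)$ with $\chi(\varphi(y))=u$ and the roots $(a',y)$ with $\chi(\varphi'(y))=u$.
>
> (2) Each marked internal vertex independently chooses a check $(a,a',\varphi,\varphi')$ of the second test and a uniformly random function $\chi:F\to\{0,1\}$. It marks its children $(a,y)$ with $\chi(\varphi(y))=0$ and its children $(a',y)$ with $\chi(\varphi'(y))=1$.
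>
> (3) Let $S$ be the set of marked leaves below left hubs, and $T$ the set of marked leaves below right hubs.

In the clusters of $I$, a root is marked with probability $(2^j/U)(2/N_1)2^{-j}$. A child of a marked vertex is marked with probability $1/N_2$. Thus, at every scale, each bush vertex $v$ in these clusters is marked with probability exactly $c(v)$.

**Lemma 8.** *Given labelings $f_1,f_2$ of the two frames, each cluster has a subgraph of cost $2h+3$ with the following property. If the cluster is in $I$ and the labelings pass the two tests, then the subgraph satisfies every demand generated above.*

*Proof.* In every unit take the central edge and the roots $(a,f_1(a))$. Then recursively take the children $(a,f_2(a))$. The central edges cost 1 in total, and each of the $h+1$ depths costs 2.

In step (1), both $(a,f_1(a))$ and $(a',f_1(a'))$ are marked in the unit numbered $\chi(\varphi(f_1(a)))$. In step (2), every marked internal vertex of the subgraph marks exactly one of its children in the subgraph. So this unit reaches both $S$ and $T$. □

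### 4.2 Cheap Subgraphs Fail

Let $p=\exp(-C_0h\log^3h)$, where $C_0$ is a sufficiently large absolute constant. The next lemma is the main step of both lower bounds.

**Lemma 9.** *Fix $I$ and a normal subgraph $H$ of its clusters with $c(H)\le Z$. Then draw a $\delta_1$-sound first test and a $\delta_2$-sound second test. With probability at least $1/2$ over the tests, there is a scale $j$ with the following property. Every normal $H'\supseteq H$ in these clusters with $c(H')\le c(H)+h/40$ fails a random demand of scale $j$ with probability at least $p$.*

*Proof.* Call the vertices of $H$ *old* and all others *new*. The ancestors of an old vertex are old. The old roots of a unit define a list for each position of the first frame. The old children of a bush vertex define lists in the second frame.

*Choice of the scale.* Let $\Gamma=20Z$. A list of old roots is *light* at scale $j$ if its size is less than $2^j/\Gamma$. It is *heavy* if its size exceeds $2^j\Gamma$, and *medium* otherwise. A bush with an old root inherits the type of the list containing that root.

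Each list is medium for at most $2\log\Gamma+1$ scales. We can therefore fix $j$ so that the old vertices of medium bushes have total cost
$$Z'\le Z(2\log\Gamma+1)/h=O(h^3\log h).$$

*A change of measure.* Fix the tests, and let $P$ be the distribution of the choices in steps (1) and (2). Let $\eta=2\ln(10Z)/h\le1/2$. We define a distribution $Q$ that differs from $P$ in only one situation: a marked old vertex of a medium bush has chosen a check that is not matched by its lists.

In that situation the bits $\chi(\xi)$ remain independent, but some are biased against the old children. For $\xi\in\varphi(\Lambda(a))$, the bit is 0 with probability $(1-\eta)/2$. For $\xi\in\varphi'(\Lambda(a'))$, it is 1 with probability $(1-\eta)/2$.

Under $Q$, an old vertex $v$ is marked with probability at most $c(v)$. A new vertex $v$ is marked with probability at most $2c(v)$, because its path from the root passes from old to new at most once.

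Each biased bit contributes at most $\eta^2$ to the relative entropy. At a marked vertex with $b$ old children, the expected number of biased bits is at most $2b/N_2$. Hence the expected total number is at most $2Z'$. By the chain rule,
$$\mathrm{KL}(Q\|P)\le2\eta^2Z'=O(h\log^3h). \tag{4}$$

*The old vertices.* We bound the $Q$-probabilities of five events.

—$E_1$: some unit with number in $X$ has a heavy list at one of the two positions chosen in step (1). Let $c_0=2/(UN_1)$ be the cost of a root. There are at most $Z/(c_0 2^j\Gamma)$ heavy lists, and each is chosen with probability $2^jc_0$. So $Q(E_1)\le1/20$.

—$E_2$: the check of step (1) is matched in some unit with number in $X$. A unit of $H$ with $b$ old roots costs at least $(1+b/N_1)/U$. By soundness, the mean of $Q(E_2)$ over the tests is at most $2^j\delta_1Z\le1/30$.

—$E_3$: some unit in which that check is not matched has a marked old left root and a marked light right root. Condition on $X$, on the check, and on a given old left root $(a,y)$ being marked. The old right roots at $a'$ have $\varphi'$-values different from $\varphi(y)$, so each is still marked with probability $2^{-j}$. If their list is light, one of them is marked with probability at most $1/\Gamma$. Summing over the old left roots gives $Q(E_3)\le Z/\Gamma=1/20$.

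—$E_4$: some marked old vertex chooses a check that is matched by its lists. An old vertex $v$ with $b$ old children contributes at most $c(v)\delta_2(1+b/N_2)$ to the mean of $Q(E_4)$ over the tests. This mean is therefore at most $2\delta_2Z=2/30$.

—$E_5$: some old vertex of depth more than $h/2$ in a medium bush is marked, and none of its proper ancestors in the bush chose a matched check. For a vertex $v$ of depth $i$ this has probability at most $c(v)(1-\eta)^i$. So $Q(E_5)\le Ze^{-\eta h/2}=1/10$.

By Markov's inequality, $Q(E_2)+Q(E_4)\le1/5$ with probability at least $1/2$ over the tests. Fix such tests. The five events then have total probability at most $2/5$. Nothing so far depends on $H'$.

*The new vertices.* Given $H'$, choose a depth $i$ with $h/2<i\le h$ at which its new vertices cost at most $1/20$. Let $E_6$ be the event that one of these vertices is marked. Then $Q(E_6)\le1/10$.

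Suppose that none of the six events occurs and that $H'$ satisfies the demand. Then some unit has a marked leaf in $H'$ on each side. The depth $i$ vertices on the paths to these leaves are marked and belong to $H'$. They are old because $E_6$ fails, and so the two bush roots are old as well.

Neither bush is heavy, because $E_1$ fails. Neither is medium, because $E_4$ and $E_5$ fail. Thus both are light, which is impossible because $E_2$ and $E_3$ fail.

Hence $H'$ fails the demand with $Q$-probability at least $1/2$. The lemma follows from (1) and (4). □

We next replace the distributions by short lists of demands. Let $n_1$ be the number of vertices in a cluster, and let $K=\lceil4Zn_1\ln(Mn_1)/p\rceil$. For fixed $I$ and fixed tests, a *batch* consists of $K$ demands of each scale. It is *good* if every subgraph of cost at most $2Z$ that fails a random demand of some scale with probability at least $p$ also fails a demand of the batch.

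**Lemma 10.** *A batch of independent random demands is good with probability at least $2/3$.*

*Proof.* Every edge costs at least $1/n_1$. So there are at most $(Mn_1)^{2Zn_1}$ subgraphs of cost at most $2Z$. Each relevant one satisfies the batch with probability at most $e^{-pK}\le(Mn_1)^{-4Zn_1}$. □

### 4.3 The Online Lower Bound

We need one labeling that passes many tests, each of which is sound given the earlier ones. We use the following result of [Grolmusz 2000], in the form stated in [Dvir and Gopi 2016].

**Theorem 11.** *For every $R\ge4$ there are vectors $u_1,v_1,\dots,u_R,v_R\in\mathbb Z_6^\kappa$, with $\kappa=\exp(O(\sqrt{\log R\log\log R}))$, such that $\langle u_i,v_r\rangle=0$ for $i=r$ and $\langle u_i,v_r\rangle\in\{1,3,4\}$ for $i\ne r$.*

The encoding in the next lemma is a form of the scheme of Dvir and Gopi. We include its short verification.

**Lemma 12.** *Let $F$ be a field of characteristic 3 and size $q$. There is a frame with $\log(N|\Sigma|)=O(\kappa\log q)$, together with labelings $f_\sigma$ for $\sigma\in F^R$ and tests $t(r,b)$ for $1\le r\le R$ and $b\in F$, such that:*

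*(1) The labeling $f_\sigma$ passes $t(r,\sigma_r)$ for every $r$.*

*(2) For fixed $r$ and uniformly random $b$, the test $t(r,b)$ is $q^{-1/2}$-sound.*

*Proof.* Let each side of the frame be a copy of $\mathbb Z_2^\kappa$, and let $\Sigma=F\times F^\kappa$. Define
$$f_\sigma(z)=\sum_i(-1)^{\langle u_i,z\rangle}\sigma_i\cdot(1,u_i),\qquad\lambda_r(y_0,y)=y_0-\langle y,v_r\rangle.$$
Vectors are reduced modulo 2 in positions and exponents, and modulo 3 elsewhere.

The $i$-th term of $\lambda_r(f_\sigma(z))$ carries the factor $1-\langle u_i,v_r\rangle$. It vanishes if this inner product is 1 or 4. If the inner product is 3, the term changes sign when $z$ is replaced by $z+v_r$. Hence
$$\lambda_r(f_\sigma(z))+\lambda_r(f_\sigma(z+v_r))=2(-1)^{\langle u_r,z\rangle}\sigma_r.$$
The test $t(r,b)$ chooses $z$ uniformly and takes
$$a=z,\qquad a'=z+v_r,\qquad\varphi=\lambda_r,\qquad\varphi'=2(-1)^{\langle u_r,z\rangle}b-\lambda_r.$$
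This proves the first part.

For fixed $z$, any two labels pass the check for exactly one value of $b$. Two lists of sizes $m$ and $m'$ are therefore matched with probability at most $\min(1,mm'/q)\le(m+m')/(2\sqrt q)$. Averaging over $z$ proves the second part. □

**Theorem 13.** *Fix $0<\theta\le1$. For all sufficiently large $n$ and all $k$ with $2^{(\log n)^\theta}\le k\le n$, there is a tree with at most $n$ vertices on which every randomized online algorithm for generalized connectivity has competitive ratio at least*
$$\frac{\log n\,\log^3k}{\exp\big(O(\sqrt{\log\log n\,\log\log\log n})\big)}$$
*on sequences of at most $k$ demands, against an oblivious adversary.*

*Proof.* Let $M$ be the largest power of two not exceeding $\sqrt n$. The value of $h\le\log n$ is chosen at the end. There are $\log M$ phases of $80h^3$ rounds each, so the number of rounds is $R\le80\log^4n$. Theorem 11 then gives a dimension $\kappa=\exp(O(\sqrt{\log\log n\log\log\log n}))$ that works for every such $h$.

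Obtain the two frames from Lemma 12, using the smallest fields with $q_i\ge\delta_i^{-2}$. For every set $I$ and every pair of tests, fix a good batch in advance.

The adversary draws independent uniform strings $\sigma^1$ and $\sigma^2$, one for each frame. Initially $I$ contains all clusters. In round $r$, it presents the batch for $I$ and the tests $t(r,\sigma^1_r)$ and $t(r,\sigma^2_r)$. After each phase, it splits $I$ into two equal halves and discards one of them at random. One cluster is never discarded. By Lemmas 8 and 12, $\mathrm{OPT}\le2h+3$.

Fix a deterministic algorithm. At the start of a round, let $H$ be the largest normal part of its solution within $I$. Both $H$ and $I$ are independent of the two symbols used in this round. If $c(H)\le Z$, then Lemma 9 and the goodness of the batch show that $c(H)$ grows by more than $h/40$ with conditional probability at least $1/2$.

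Call a round successful if $c(H)$ already exceeds $Z$ or grows by this amount. With probability at least $1/2$, at least $40h^3$ rounds of a phase are successful. In that case $c(H)>Z$ at the end of the phase. The half discarded after the phase therefore contains purchases of expected cost at least $Z/4$.

The discarded halves are disjoint, so the expected total cost is at least $(Z/4)\log M$. This gives a ratio of $\Omega(h^3\log n)$, which extends to randomized algorithms by averaging.

It remains to choose $h$. We have $\log q_1=O(h)$ and $\log q_2=O(\log h)$, and so $\log n_1=O(\kappa h\log h)$. The number of demands is $RhK$, and its logarithm is $O(\kappa h\log^3h+\log\log n)$. Take
$$h=\left\lfloor\frac{c_1\log k}{\kappa(\log\log n)^3}\right\rfloor$$
for a small constant $c_1>0$. Then $h$ tends to infinity with $n$, a cluster has at most $\sqrt n$ vertices, and there are at most $k$ demands. □

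### 4.4 Hardness of Approximation

For the offline problem we use the PCP theorem [Arora et al. 1998] with parallel repetition [Raz 1998], in the regular form given in [Feige 1998].

**Theorem 14.** *Given a 3SAT formula of size $s$ and an integer $\ell\ge1$, one can construct a frame and a test in time $s^{O(\ell)}$ with the following properties. If the formula is satisfiable, some labeling passes the test. Otherwise, every labeling passes a random check with probability at most $2^{-\ell}$.*

In the usual statement, the two sides have different sizes and alphabets. Duplicating positions and labels makes them equal without changing the value of the game.

**Theorem 15.** *For every fixed $\varepsilon>0$, generalized connectivity on $n$-vertex trees with at most $n$ demands has no polynomial time $(\log n)^{3-\varepsilon}$-approximation, unless every problem in NP has a bounded-error randomized algorithm running in quasi-polynomial time.*

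*Proof.* We first show that a test of value at most $\delta^3/4$ is $\delta$-sound. Fix lists of average size $m$. By Markov's inequality, a check involves a list longer than $2/\delta$ with probability at most $\delta m$. Choosing a random label from each nonempty list passes any other matched check with probability at least $\delta^2/4$. These other matched checks therefore have probability at most $\delta$, as required.

Given a formula of size $s$, let $h=\lceil\log s\rceil^b$ for a constant integer $b>6/\varepsilon$. Apply Theorem 14 twice, with $\ell=O(h)$ and with $\ell=O(\log h)$. This gives two tests that are $\delta_1$-sound and $\delta_2$-sound if the formula is unsatisfiable. Build the tree with $M=1$, and draw a random batch.

If the formula is satisfiable, then $\mathrm{OPT}\le2h+3$ by Lemma 8. Otherwise, since the tests are deterministic, the conclusion of Lemma 9 holds for every normal $H$ of cost at most $Z$. Apply it with $H'=H$. By Lemma 10, with probability at least $2/3$ no subgraph of cost at most $Z=h^4$ satisfies the batch. An infeasible batch is easy to detect and occurs only for unsatisfiable formulas. The gap between the two cases is thus $\Omega(h^3)$.

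Add unused leaves, if necessary, so that there are at least as many vertices as demands. Then $\log n=O(h\log^3h\log s)$, and the reduction takes quasi-polynomial time. For large $s$ we have $h\ge(\log n)^{1-2/b}$, so the gap exceeds $(\log n)^{3-\varepsilon}$. □

## 5. CONCLUDING REMARKS

We showed that the randomized competitive ratio of generalized connectivity in undirected graphs with edge costs is $(\log n)^{4\pm o(1)}$ when there are $n$ demands. Up to lower order factors, trees are the worst case, and general demands cost one logarithm more than rooted ones.

Our upper bound uses the minimax theorem. We do not know whether the same ratio can be achieved in polynomial time, even on trees.

Most of the remaining gap between Theorems 7 and 13 comes from the dimension $\kappa$ of the matching vectors. An encoding as in Lemma 12 with $\kappa$ polylogarithmic in $R$ would reduce the gap to a power of $\log\log n$. It would be interesting to know whether such encodings are necessary for this improvement.
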